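\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{thmA}{Theorem A}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\St}{\mathsf{S}}

\title{A short proof of stability for a stochastic model of demand-response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Markov chain introduced by Le Boudec and Tomozei to describe
the reserve and the backlog of an electricity system with demand-response and
a ramp-limited threshold policy. We keep their assumptions: the noise is iid
and centered, with finite variance and a continuous positive density, and no
more than the whole backlog leaves in one time slot. We give a short proof of
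their main theorem, that the chain is positive Harris and ergodic when backlogged
demand evaporates at a positive rate. The proof consists of one drift identity
and one two-step density, followed by the standard Foster--Lyapunov theorem.
We also obtain their instability theorem for negative evaporation from a pathwise
inequality, which shows that the backlog grows exponentially with positive
probability. In addition, the same drift identity yields stability at zero
evaporation, as they conjectured.
\end{abstract}

\section{Introduction}

Demand-response allows an electricity system to postpone the consumption that
it cannot serve. Postponed demand comes back, and it may then cause a new
shortage, since production can only be ramped up at a limited speed. One
therefore needs to know whether the backlog stays under control.

Le Boudec and Tomozei~\cite{LT} studied this question in a macroscopic model
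derived from that of Meyn et al.~\cite{Meyn10}. In each time slot, a fraction
$\lambda$ of the backlog is submitted again and a fraction $\mu$, the
\emph{evaporation}, disappears. The supplier steers the reserve toward a fixed
threshold. Their main theorem says that the resulting Markov chain is positive
Harris and ergodic if $\mu>0$. They also proved that it is non-positive if
$\mu<0$, and they conjectured that it is stable if $\mu=0$.

Our contribution is a simpler proof of the main theorem, under the same
assumptions (listed in Section~\ref{sec-assump}). It rests on two observations.
The first concerns the Lyapunov function. With $r$ the reserve and $z$ the
backlog, we use
\[
H(r,z)=(r+\lambda z)^2+cz .
\]
Because the backlog enters the second term linearly, the drift of $H$ is given
by one formula on the whole state space. This formula asks for two inequalities
on $c$, and they are compatible exactly when $\mu>0$. The second observation is
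that, from any compact set, two steps suffice to spread the chain over a square
located at a high enough backlog. Together with the drift, this gives
irreducibility and aperiodicity in a few lines.

The other two cases are also short. For $\mu<0$, a linear inequality along
sample paths shows that the backlog explodes with positive probability. For
$\mu=0$, the two inequalities on $c$ close up at a single value, and the square
root of the corresponding $H$ leads to a proof of the conjecture.

We use no lemma of~\cite{LT}. Our only external tools are the Foster--Lyapunov
theorem and the cyclic decomposition of irreducible chains, both from Meyn and
Tweedie~\cite{MT}. Section~\ref{sec-system} recalls the model and discusses
earlier work. Section~\ref{sec-threshold} states the results, and
Section~\ref{sec-proofs} proves them; the proof of the main theorem occupies
Sections~\ref{sec-small}--\ref{sec-main}. The appendix recovers the quadratic
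weight that appears in the original proof.

\section{Model and assumptions}
\label{sec-system}

\subsection{Assumptions and notation}
\label{sec-assump}

The following assumptions hold throughout the paper.
\begin{itemize}
\item The parameters satisfy $\lambda>0$ and $\gamma:=1-\lambda-\mu\ge0$. The
second condition is implicit in~\cite{LT}: it is what keeps the backlog
nonnegative.
\item The ramp-up limit $\zeta$ and the ramp-down limit $\xi$ are positive, and
the target reserve satisfies $r^*>\zeta$.
\item The noise variables $N(1),N(2),\dots$ are iid and independent of the
initial state. They have mean $0$, finite variance $\sigma^2$, and a density
$\rho$ that is continuous and positive on $\R$.
\end{itemize}
We write $r^+=\max(r,0)$ and $r^-=\max(-r,0)$. At reserve $r$, the threshold
policy changes the supply by
\[
I(r)=\max\bigl(\min(\zeta,\,r^*-r),\,-\xi\bigr).
\]
The function $I$ is continuous, and
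\begin{equation}\label{eq:I}
-\xi\le I\le\zeta,\qquad I(r)=\zeta\ \text{ for } r\le0,\qquad
I(r)=-\xi\ \text{ for } r\ge r^*+\xi .
\end{equation}

\subsection{The stochastic model}

The state $X(t)=(R(t),Z(t))$ consists of the reserve and the backlog. It takes
values in $\St=\R\times[0,\infty)$ and evolves according to
\begin{align}
R(t+1)&=R(t)-\lambda R(t)^-+\lambda(\lambda+\mu)Z(t)+I(R(t))+N(t+1),\label{eq:R}\\
Z(t+1)&=Z(t)+R(t)^--(\lambda+\mu)Z(t).\label{eq:Z}
\end{align}
These are equations (14)--(15) of~\cite{LT}. Let $U(t)=R(t)+\lambda Z(t)$, which
is the reserve before the returning demand is served. Adding $\lambda$ times
\eqref{eq:Z} to \eqref{eq:R} gives
\begin{equation}\label{eq:U}
U(t+1)=U(t)+I(R(t))+N(t+1).
\end{equation}

We denote the transition kernel by $P$. For a state $x=(r,z)$ we put
$u=r+\lambda z$. The \emph{drift} of a function $W$ is
$\D W(x)=\E_xW(X(1))-W(x)$. For $f\ge1$, the $f$-norm of a signed measure is
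$\|\nu\|_f=\sup_{|g|\le f}|\nu(g)|$. The choice $f\equiv1$ gives the total
variation norm, written $\|\nu\|$.

\subsection{Related work}

The closest work is~\cite{LT}. Its conference version~\cite{LT11} has the ramp-up
constraint only, and we know of no other proof of the main theorem. From~\cite{LT}
we take the general plan of combining a drift condition with small sets, the
linear forms $r+\lambda z$ and $r+(\lambda+\mu)z$, and the idea of passing noise
to the backlog through a negative reserve. The proofs differ as follows.
\begin{itemize}
\item The Lyapunov function of~\cite{LT} is the sum of the squares of these two
forms. Its drift is computed separately in four regions, in three of them after
a change of basis, and an exceptional set is determined in each. We compute the
drift once, in the original coordinates.
\item Irreducibility and smallness are obtained in~\cite{LT} by steering the
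chain to a prescribed target. This requires a long stretch during which the
backlog decays, with estimates that must then be made uniform in the starting
point and the target. We let the target depend on the starting set, and then
two steps are enough.
\item For $\mu<0$, the proof in~\cite{LT} applies a non-positivity criterion to a
logarithmic test function, whose increments are bounded region by region. We sum
a geometric series.
\end{itemize}

Some of our ingredients are familiar in other settings. Computing a multi-step
density for a chain with degenerate noise is a standard technique for state space
models~\cite[Chapter~7]{MT}. Minorization on a large set takes the place of a
separate irreducibility argument in Hairer and Mattingly~\cite{HM}, who work with
a geometric drift. Kulik and Scheutzow~\cite{KS} derive convergence from the
non-singularity of transition probabilities, which is the property behind our
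aperiodicity argument. Finally, the function that we use for $\mu=0$ is modeled on
the minimum-time function of the double integrator~\cite{AF}.

\section{System stability under a threshold policy}
\label{sec-threshold}

\subsection{Positive evaporation}

\begin{theorem}\label{thm:stab}
If $\mu>0$, the chain \eqref{eq:R}--\eqref{eq:Z} is positive Harris and aperiodic.
Its unique invariant probability measure $\pi$ satisfies
\[
\|\eta P^t-\pi\|\longrightarrow0\qquad\text{for every initial distribution }\eta .
\]
Moreover, with $f_1(r,z)=1+|r|+z$, we have $\pi(f_1)<\infty$ and
$\|P^t(x,\cdot)-\pi\|_{f_1}\to0$ for every $x\in\St$.
\end{theorem}

Theorem~1 of~\cite{LT} asserts convergence from every initial distribution in the
$f$-norm for some $f\ge1$. The first part of Theorem~\ref{thm:stab} is that theorem,
with $f\equiv1$. The second part cannot be extended to every initial distribution,
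because by \eqref{eq:U}, $\E|U(0)|=\infty$ implies $\E|U(t)|=\infty$ for all $t$.

We recall what we need from the general theory. A chain is
\emph{$\varphi$-irreducible}, for a nonzero measure $\varphi$, if
$\sum_{t\ge1}P^t(x,B)>0$ for all $x$ whenever $\varphi(B)>0$. If such a chain is
not aperiodic, then for some $k\ge2$ there are disjoint nonempty Borel sets $E_i$,
$i\in\mathbb Z/k\mathbb Z$, with $P(x,E_{i+1})=1$ for all
$x\in E_i$~\cite[Theorem~5.4.4]{MT}. A set $C$ is \emph{small} if there are
$t\ge1$ and a nonzero measure $\nu$ with $P^t(x,\cdot)\ge\nu$ for all $x\in C$.
The Foster--Lyapunov theorem reads as
follows~\cite[Theorems~10.0.1, 11.3.4, 13.3.3 and~14.0.1]{MT}.

\begin{thmA}
Consider a $\varphi$-irreducible aperiodic chain. Suppose that
$\D W\le-f+b\mathbf 1_C$, where $W\ge0$ and $f\ge1$ are finite measurable
functions, $b$ is a constant, and $C$ is a small set on which $W$ is bounded.
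Then the chain is positive Harris, and its unique invariant probability measure
$\pi$ satisfies $\pi(f)<\infty$. Furthermore, $\|\eta P^t-\pi\|\to0$ for every
initial distribution $\eta$, and $\|P^t(x,\cdot)-\pi\|_f\to0$ for every state $x$.
\end{thmA}

The next two lemmas hold for either sign of $\mu$ and for $\mu=0$. They reduce
Theorem~\ref{thm:stab} to a drift computation. All proofs are in
Section~\ref{sec-proofs}.

\begin{lemma}\label{lem:small}
For every compact $C\subset\St$ there is a nonzero measure $\nu$ such that
$P^2(x,\cdot)\ge\nu$ for all $x\in C$.
\end{lemma}

\begin{lemma}\label{lem:drift}
Let $W\ge0$ and $f\ge1$ be continuous functions on $\St$, with $\D W$ bounded above
on compact sets. Suppose that $\D W\le-\epsilon f$ outside a compact set, for some
$\epsilon>0$. Then the chain is $\varphi$-irreducible and aperiodic, and all the
conclusions of Theorem~A hold.
\end{lemma}

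\subsection{Negative evaporation}

The following statement contains Theorem~2 of~\cite{LT} and adds a rate of growth.

\begin{theorem}\label{thm:unstab}
If $\mu<0$, then from every initial state
\[
\liminf_{t\to\infty}\,(1-\mu)^{-t}Z(t)>0
\]
with positive probability. The chain has no invariant probability measure, and
hence it is non-positive.
\end{theorem}

\subsection{Zero evaporation}

This is the case left as a conjecture in~\cite[Section~3.3]{LT}.

\begin{theorem}\label{thm:zero}
If $\mu=0$, the chain is positive Harris and aperiodic. It converges in total
variation to its unique invariant probability measure from every initial
distribution.
\end{theorem}

The three theorems together give the exact stability region.

\begin{corollary}
Under the assumptions of Section~\ref{sec-assump}, the chain is positive Harris
if and only if $\mu\ge0$.
\end{corollary}

\section{Proofs}
\label{sec-proofs}

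\subsection{Proof of Lemma~\ref{lem:small}}
\label{sec-small}

Starting from $x=(r,z)$, we have $X(1)=(m(x)+N(1),\,q(x))$, where $m$ is continuous
and $q(x)=r^-+\gamma z$. Hence the pair $(R(1),R(2))$ has the density
\[
p_x(s,r')=\rho\bigl(s-m(x)\bigr)\,\rho\bigl(r'-m(s,q(x))\bigr),
\]
which is positive and jointly continuous in $(x,s,r')$.

Choose $\ell\ge0$ with $\gamma q\le\ell$ on $C$, and let
$Q=[0,1]\times[\ell,\ell+1]$. Take $x\in C$ and a Borel set $B\subset Q$. If the
point $(R(2),\,\gamma q(x)-R(1))$ lies in $B$, then $R(1)\le0$, and so by
\eqref{eq:Z} this point is $X(2)$. Therefore
\[
P^2(x,B)\ge\int_B p_x\bigl(\gamma q(x)-z',\,r'\bigr)\,dr'\,dz' .
\]
On the compact set $C\times Q$ the integrand is at least some $\delta>0$. We take
for $\nu$ the Lebesgue measure on $Q$ multiplied by $\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}

After dividing $W$ by $\epsilon$, we have $\D W\le-f+b\mathbf 1_C$ for some compact
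set $C$ and some constant $b$. Lemma~\ref{lem:small} shows that $C$ is small; let
$\nu$ be the measure that it provides.

Fix a state $x$. If $P^t(x,C)=0$ for all $t\ge0$, then
$0\le\E_xW(X(t))\le W(x)-t$ for all $t$, which is impossible. So $P^t(x,C)>0$ for
some $t$. Since $P^{t+2}(x,\cdot)\ge P^t(x,C)\,\nu$, the chain is
$\nu$-irreducible.

If the chain were periodic, take $x\in E_0$ and $y\in E_1$. The measures
$P^2(x,\cdot)$ and $P^2(y,\cdot)$ would be carried by the disjoint sets $E_2$ and
$E_3$ (indices modulo $k$). This contradicts Lemma~\ref{lem:small} for the compact
set $\{x,y\}$. Thus Theorem~A applies. \qed

\subsection{Proof of Theorem~\ref{thm:stab}}
\label{sec-main}

Let $H(r,z)=u^2+cz$ with $c>0$, and abbreviate $I(r)$ to $I$. By \eqref{eq:U}, the
drift of $u^2$ is $2uI+I^2+\sigma^2$. By \eqref{eq:Z}, the drift of $z$ is
$r^--(\lambda+\mu)z$. Substituting $u=r+\lambda z$, we obtain, for every $\mu$,
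\begin{equation}\label{eq:drift}
\D H(r,z)=\sigma^2+I^2+\bigl[2rI+cr^-\bigr]
+\bigl[2\lambda I-c(\lambda+\mu)\bigr]z .
\end{equation}
As $\mu>0$, we can choose $c$ such that
\[
\frac{\lambda}{\lambda+\mu}\,2\zeta<c<2\zeta .
\]
We now use \eqref{eq:I}. The first bracket in \eqref{eq:drift} equals
$-(2\zeta-c)|r|$ for $r\le0$, equals $-2\xi r$ for $r\ge r^*+\xi$, and is bounded in
between. The second bracket is at most $2\lambda\zeta-c(\lambda+\mu)<0$. Hence there
are constants $K,\epsilon>0$ such that
\begin{equation}\label{eq:final}
\D H\le K-2\epsilon f_1\qquad\text{on }\St .
\end{equation}
In particular, $\D H\le-\epsilon f_1$ outside the compact set
$\{f_1\le K/\epsilon\}$, and Lemma~\ref{lem:drift} gives the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:unstab}}

Let $V(t)=R(t)+(\lambda+\mu)Z(t)=U(t)+\mu Z(t)$. For every $\mu$, equations
\eqref{eq:Z} and \eqref{eq:U} give
\begin{align}
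Z(t+1)&=Z(t)+R(t)^+-V(t),\label{eq:ZV}\\
V(t+1)&=(1-\mu)V(t)+\mu R(t)^++I(R(t))+N(t+1).\label{eq:V}
\end{align}
Now let $\mu<0$ and put $a=1-\mu>1$. Then \eqref{eq:ZV} gives $Z(t+1)\ge-V(t)$, and
\eqref{eq:V} gives $V(t+1)\le aV(t)+\zeta+N(t+1)$. By induction,
\[
a^{-t}Z(t+1)\ \ge\ -a^{-t}V(t)\ \ge\ -V(0)-\sum_{s=1}^{t}a^{-s}\bigl(\zeta+N(s)\bigr).
\]
Since $\E|N(1)|<\infty$, the sum converges almost surely to a finite limit $Y$.
This limit is $N(1)/a$ plus a variable independent of $N(1)$, and $\rho$ is positive.
So for every initial state the event $\{Y<-V(0)\}$ has positive probability. On this
event, $\liminf_t a^{-t}Z(t)>0$.

If $\pi$ were an invariant probability measure, Fatou's lemma would give, for
every $M$,
\[
0<\PP_\pi\{Z(t)\to\infty\}\le\liminf_{t\to\infty}\PP_\pi\{Z(t)>M\}=\pi\{z>M\}.
\]
The right-hand side tends to $0$ as $M\to\infty$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:zero}}

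Take $c=2\zeta$ in the definition of $H$. With $\mu=0$, identity \eqref{eq:drift}
becomes
\[
\D H=
\begin{cases}
\sigma^2+\zeta^2, & r<0,\\
\sigma^2+I^2+2uI-2\zeta\lambda z, & r\ge0 .
\end{cases}
\]
Let $h=\sqrt H$ and $W=2h-u$. Since $|u|\le h$, we have $0\le W\le3(1+H)$. Thus
$\D W\le3(1+H+\D H)$, which is bounded on compact sets. Where $h>0$, the inequality
$2\sqrt y-2h\le(y-h^2)/h$ for $y\ge0$, together with \eqref{eq:U}, gives
\[
\D W\le\frac{\D H}{h}-I .
\]
Let $|r|+z\to\infty$ in $\St$, so that $h\to\infty$. All the $o(1)$ terms below are
uniform in this limit.

For $r<0$ we get $\D W\le-\zeta+o(1)$. For $r\ge0$ we have $0\le\lambda z\le u$,
whence $u^2\le H\le u^2+2\zeta u/\lambda$. It follows that $u\to\infty$ and
$u/h\to1$, and therefore
\[
\D W\le I-2\zeta\,\frac{\lambda z}{u}+o(1).
\]
If $r\ge r^*+\xi$, the right-hand side is at most $-\xi+o(1)$. If $0\le r<r^*+\xi$,
then $\lambda z/u\to1$, and the right-hand side is at most $-\zeta+o(1)$.

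Hence $\D W\le-\frac12\min(\zeta,\xi)$ outside a compact set, and
Lemma~\ref{lem:drift} applies with $f\equiv1$. \qed

\appendix
\section{A quadratic weight}

The statement of Theorem~1 in~\cite{LT} does not specify $f$, but its proof
constructs one, region by region. That function is at most a constant multiple of
\[
f_2=f_1+d^2,\qquad\text{where } d=r^--(\lambda+\mu)z .
\]
Indeed, up to terms of at most linear growth, it is a multiple of
$(r+(\lambda+\mu)z)^2$ for $r<0$ and a multiple of $z^2$ for $r\ge0$. Our argument
also gives convergence for this weight.

\begin{proposition}
If $\mu>0$, then $\pi(f_2)<\infty$ and $\|P^t(x,\cdot)-\pi\|_{f_2}\to0$ for every
$x\in\St$.
\end{proposition}

\begin{proof}
Let $v=r+(\lambda+\mu)z=r^+-d$. Since $r^+d\le0$, we have $vd\le-d^2$. By
\eqref{eq:V}, $V(1)=v+\mu d+I+N(1)$. As $0<\mu<1$, there is a constant $K'>0$ with
\[
\D(v^2)=2\mu vd+\mu^2d^2+2I(v+\mu d)+I^2+\sigma^2\le-\mu d^2+K'f_1 .
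\]
Let $H$, $K$ and $\epsilon$ be as in \eqref{eq:final}. Put $W=v^2+AH$ with
$A=(K'+2\mu)/(2\epsilon)$. Then $\D W\le AK-\mu f_1-\mu f_2$, which is at most
$-\mu f_2$ outside a compact set. We conclude by Lemma~\ref{lem:drift}.
\end{proof}

\end{document}
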